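# Certifying Large Decision Trees with Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ordyniak, Paesani, and Szeider (IJCAI 23) learn small decision trees (DTs) over unbounded domains with the help of pool sets: a tree of given shape and features for which no thresholds fit the data is refuted by one example per leaf. We ask whether a single small set of examples can refute all small trees at once. If a data set needs a DT with $S$ leaves, how many leaves do its hardest $S$ examples need?

For every fixed number $m\ge 2$ of features, we show that the worst-case answer is $S/2^{\Theta(\sqrt{\log S})}$. The guarantee does not depend on the domain size, and the matching construction has only two features. Both bounds come from a tight result on tree ensembles: trees with $s$ leaves, of which at most an $\eta$-fraction err on each example, can be replaced by one error-free tree with $s^{1+\Theta(1/\log(1/\eta))}$ leaves in the worst case. If we bound the maximum difference $\delta$ instead of the number of features, the answer drops to $S^{\Theta(1/\delta)}$, even for binary data and superpolynomially many examples.

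## 1 Introduction

Small decision trees (DTs) are among the most widely used interpretable models, and finding a smallest DT for a given data set is NP-hard [Hyafil and Rivest, 1976]. Exact methods therefore often work on a part of the data. One can discard features, or one can discard examples, as incremental SAT-based learners do [Avellaneda, 2020].

Ordyniak and Szeider [2021] and Eiben *et al.* [2023] studied DT learning in terms of the *maximum difference*, the largest number of features in which a positive and a negative example differ. Eiben *et al.* proved fixed-parameter tractability in the solution size and the maximum difference, for domains of any size. They also determined the cost of discarding features. Keeping only a minimal set of features that separates the classes can enlarge the optimal DT exponentially on binary data, and without bound on large domains.

Their algorithm suggests that discarding examples is less harmful. Fix the shape of a tree, its features, and its leaf labels, and suppose that no choice of thresholds classifies the data. Their *pool set* proves this with one example per leaf, however large the domain is. Different trees have different pool sets, though, and refuting all small trees in this way takes exponentially many examples.

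In this paper, we ask how much one small set of examples can prove. For a data set $E$, let $\mathsf{opt}(E)$ be the least number of leaves of a DT for $E$, and let
$$\mathsf{opt}_q(E)=\max\{\,\mathsf{opt}(P)\mid P\subseteq E,\ |P|\le q\,\}.$$
This is the best lower bound that any method can obtain by solving a subinstance with $q$ examples. Let $S=\mathsf{opt}(E)$. Since $q$ examples never need more than $q$ leaves, the most one can hope for is $\mathsf{opt}_S(E)=S$. This holds for a single feature, where one takes $S$ examples with alternating labels. Our main result settles the case of any other fixed number of features.

- *For every fixed number of features, $\mathsf{opt}_S(E)\ge S/2^{O(\sqrt{\log S})}$. With $S^{1+\varepsilon}$ examples, the loss is only polylogarithmic (Theorem 3).*
- *There are data sets with two features for which $\mathsf{opt}_S(E)\le S/2^{\Omega(\sqrt{\log S})}$ (Theorem 8).*

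We obtain both bounds by determining what it costs to merge a nearly unanimous ensemble into one tree.

- *For every fixed number $m\ge2$ of features, merging trees with $s$ leaves, of which at most an $\eta$-fraction err on each example, takes $s^{1+\Theta(1/\log(1/\eta))}$ leaves in the worst case (Theorem 9).*

For fixed-parameter tractability, a bound on the maximum difference can take the place of a bound on the number of features. For our question it cannot, as Table 1 shows.

- *If the maximum difference is $\delta$, few examples always certify $S^{\Omega(1/\delta)}$ leaves (Theorem 10). On some binary data sets, even $2^{S^{\Omega(1/\delta)}}$ examples certify only $S^{O(1/\delta)}$ leaves (Theorem 11).*

| restriction on the data | worst-case $\mathsf{opt}_S(E)$ | reference |
|---|---|---|
| one feature | $S$ | immediate |
| $m\ge 2$ features, $m$ fixed | $S/2^{\Theta(\sqrt{\log S})}$ | Theorems 3 and 8 |
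| maximum difference $\delta$, $\delta$ fixed | $S^{\Theta(1/\delta)}$ | Theorems 10 and 11 |

Table 1: The number of leaves certified by $S$ examples of a data set that needs $S$ leaves.

Our question is an instance of *hardness condensation* [Buresh-Oppenheim and Santhanam, 2006]. Condensation has been studied for query complexity, where one fixes variables [Göös *et al.*, 2024; Kayal *et al.*, 2026], and for communication complexity, where one passes to a submatrix [Hrubeš, 2024]. Exact certificates of inconsistency are measured by the dual Helly number [Bousquet *et al.*, 2020]. The coresets of Jubran *et al.* [2021] approximate the loss of DTs on fully labelled grids. For the size of DTs on arbitrary data, the closest earlier tool we know of is the pool set.

As for ensembles, Vidal and Schiffer [2020] and Komusiewicz *et al.* [2023] consider plain majority votes. The latter show that merging $\ell$ trees with $s$ leaves takes at most $s^\ell$ leaves, and that an exponent of about $\ell/2$ can be necessary with $\ell$ features. Chattopadhyay *et al.* [2023] relate randomized and deterministic DT size quasi-polynomially for total Boolean functions. Our data sets are partial functions, and the bound we obtain is nearly linear.

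## 2 Preliminaries

All logarithms are to base 2, and $[N]$ denotes $\{0,\dots,N-1\}$.

### 2.1 Classification Instances and Decision Trees

We largely follow the terminology of Eiben *et al.* [2023]. An *example* $e$ assigns an integer $e(f)$ to each feature $f$. A *classification instance* (CI) $E=E^+\uplus E^-$ is a finite set of distinct examples over the same features, each labelled positive or negative. It is *binary* if all values are 0 or 1. We write $\delta_{\max}(E)$ for its maximum difference.

A *test* is a pair $(f,\theta)$ of a feature and an integer. A DT is a rooted binary tree with a test at each inner node and a label $+$ or $-$ at each leaf. At a node with test $(f,\theta)$, an example $e$ moves left if $e(f)\le\theta$ and right otherwise. We write $T(e)$ for the label of the leaf that $e$ reaches. We call $T$ a DT *for* $E$ if $T(e)$ is the label of $e$ for all $e\in E$. We measure DTs by their number of leaves; a DT with $s$ leaves has $2s-1$ nodes.

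### 2.2 Forests

An *$(s,\eta)$-forest* for $E$ is a random DT $T$, taking finitely many values, such that $T$ always has at most $s$ leaves and every $e\in E$ is misclassified with probability at most $\eta$. The next two statements relate forests to $\mathsf{opt}_q$.

**Observation 1.** *If a CI $E$ with $m$ features has an $(s,\eta)$-forest, then $\mathsf{opt}_q(E)\le s+2m\eta q$ for every $q$.*

*Proof.* Let $P\subseteq E$ with $|P|\le q$. Some tree of the forest misclassifies at most $\eta q$ examples of $P$. Each of them can be isolated from all other points of its leaf by $2m$ further tests, and then labelled correctly. ☐

The converse combines sampling with the minimax theorem. The argument is standard and is used, for instance, by Moran and Yehudayoff [2016].

**Lemma 2.** *Let $E$ be a CI with $m$ features, let $s\ge1$ be an integer, let $0<\eta\le 1/2$, and let $q=\lceil 32(s/\eta)\log(ms/\eta)\rceil$. If $\mathsf{opt}_q(E)\le s$, then $E$ has an $(s,\eta)$-forest.*

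*Proof.* We use the following bound of Blumer *et al.* [1989]. Suppose that a class of hypotheses induces at most $\Pi$ labellings on any $2q$ points, where $q\ge 8/\eta$. Draw $q$ labelled examples independently from some distribution. Then the probability that some hypothesis with error above $\eta$ agrees with all of them is at most $2\Pi\, 2^{-\eta q/2}$.

Put $z=ms/\eta\ge2$, so that $q\le 64z^2$. A DT with at most $s$ leaves has one of at most $4^s$ shapes and one of at most $2^s$ leaf labellings. Each of its tests splits $2q$ given points in one of at most $m(2q+1)$ ways. Hence
$$\Pi\le(8m(2q+1))^s\le (1032z^3)^s\le z^{14s}.$$
Since $2^{-\eta q/2}\le z^{-16s}$, the probability above is less than 1.

By assumption, every sample of $q$ examples from $E$ agrees with some DT with at most $s$ leaves. So for every distribution on $E$, some such DT has error at most $\eta$. These DTs induce finitely many labellings of $E$, and the minimax theorem yields the forest. ☐

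## 3 Certificates for Few Features

In this section we prove the positive half of our main result.

**Theorem 3.** *Let $E$ be a CI with $m$ features and $S=\mathsf{opt}(E)\ge2$.*

1. *We have $\mathsf{opt}_S(E)\ge S/2^{O(m\sqrt{\log(2m)\log S})}$.*
2. *If $0<\varepsilon\le1$ and $S$ is large enough in terms of $m$ and $\varepsilon$, then $\mathsf{opt}_{S^{1+\varepsilon}}(E)\ge S/(\log S)^{O(m^2/\varepsilon)}$.*

If all small subsets of $E$ have small DTs, Lemma 2 provides a forest. The main task is to merge this forest into a single tree.

**Theorem 4.** *Let $E$ be a CI with $m$ features, let $K\ge1$ be an integer, let $0<\gamma\le\frac1{2(m+2)}$, and put $\eta=\gamma^{mK+1}/4$. If $E$ has an $(s,\eta)$-forest, then*
$$\log\frac{\mathsf{opt}(E)}{s}\le\frac mK\log s+O\Big(\gamma m^2K+m\log K+m^2\log\frac1\gamma\Big).$$

The hidden constants in both theorems are absolute.

### 3.1 Merging a Forest

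We would like the trees of the forest to vote on what to do at the root, keep those that voted for the chosen action, and continue in the children. If the trees that remain at a leaf have total probability above $\eta$, their common label must be correct. This fails as stated, because a node has unboundedly many possible tests and a path can have $s$ nodes. We therefore first move all trees to one small grid. We then rewrite them so that a node has only $m+2$ possible actions and a path has at most $mK+1$ nodes.

#### Shrinking the Domain

**Lemma 5.** *Let $E$ be a CI with $m$ features that has an $(s,\eta)$-forest, and let $N\ge ms/\eta$ be an integer. There are non-decreasing maps $\varphi_f:\mathbb Z\to[N]$, one for each feature, and a random DT $T'$ with at most $s$ leaves such that, for every $e\in E$,*
$$\Pr[\,T'(\varphi(e))\text{ is not the label of }e\,]\le2\eta .$$
*Here $\varphi(e)$ is the point with coordinates $\varphi_f(e(f))$.*

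*Proof.* Let $T$ be the forest, and let $w_f(\theta)$ be the probability that $T$ contains the test $(f,\theta)$. Define
$$\varphi_f(x)=\Big\lfloor\frac m\eta\sum_{\theta<x}w_f(\theta)\Big\rfloor .$$
This map is non-decreasing and takes the value 0. Its values lie in $[N]$ because $\sum_\theta w_f(\theta)\le s-1$. If $x<x'$ and $\varphi_f(x)=\varphi_f(x')$, then $\sum_{x\le\theta<x'}w_f(\theta)<\eta/m$. Summing over the features, we see that two points with the same image under $\varphi$ are separated by a test of $T$ with probability less than $\eta$.

Let $\psi_f(i)$ be some preimage of $i$ under $\varphi_f$ if there is one, and let $\psi_f(i)=\psi_f(i-1)$ otherwise. Each $\psi_f$ is non-decreasing. Hence $z\mapsto T(\psi(z))$ is computed on $[N]^m$ by a DT $T'$ of the same shape as $T$. The points $e$ and $\psi(\varphi(e))$ have the same image under $\varphi$. So $T'(\varphi(e))\ne T(e)$ has probability less than $\eta$, and the lemma follows. ☐

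#### Bounding the Number of Decisions

Let $N=r^K$ for integers $r\ge2$ and $K\ge 1$. An *$r$-adic interval* is a subset of $[N]$ of the form $\{jr^i,\dots,(j+1)r^i-1\}$. An *$r$-adic box* is a product of $m$ such intervals, called its *sides*.

An *$r$-adic tree* is a rooted tree whose nodes are $r$-adic boxes. Each node $Q$ carries one of $m+2$ *actions*:

- a label $+$ or $-$, in which case $Q$ is a leaf;
- a feature $f$, in which case the children of $Q$ arise by cutting its $f$-side into $r$ equal intervals.

Unless stated otherwise, the root is $[N]^m$.

The next lemma uses the usual decomposition of a box into products of $r$-adic intervals; see, e.g., Diakonikolas *et al.* [2018]. For $r=m=2$, Chatterjee and Goswami [2021] prove such a refinement for arbitrary partitions into rectangles. For partitions that come from a DT, it works in every dimension.

**Lemma 6.** *For every DT $T$ with $s$ leaves, there is an $r$-adic tree with at most $(2rK)^ms$ leaves that agrees with $T$ on $[N]^m$.*

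*Proof.* Every interval $I\subseteq[N]$ is partitioned by its maximal $r$-adic subintervals, and there are at most $2rK$ of these. Indeed, unless $I=[N]$, each of them is one of the $r$ parts of an $r$-adic interval that meets $I$ without being contained in $I$. There are at most two such intervals of each of the lengths $r,r^2,\dots,r^K$.

The points of $[N]^m$ that reach a given leaf of $T$ form a box. Partition its sides as above, and call the resulting products *pieces*. The pieces of all leaves partition $[N]^m$, and there are at most $(2rK)^ms$ of them.

We build the $r$-adic tree from the root so that every node $Q$ is a union of pieces. If all points of $Q$ reach the same leaf of $T$, then $Q$ becomes a leaf with that label. Otherwise, let $t$ be the lowest node of $T$ that all points of $Q$ reach. Its test $(f,\theta)$ splits $Q$, and we give $Q$ the action $f$.

Each piece in $Q$ lies on one side of this test. Its $f$-side is thus a proper $r$-adic subinterval of the $f$-side of $Q$, so the piece lies in a single child of $Q$. Hence the children are again unions of pieces. In the end, the leaves are disjoint non-empty unions of pieces, which bounds their number. ☐

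#### Voting

*Proof of Theorem 4.* Let $r=\lceil(ms/\eta)^{1/K}\rceil\ge2$ and $N=r^K$. Apply Lemma 5, and then apply Lemma 6 to each value of $T'$. This gives a random $r$-adic tree $\hat T$ with at most $(2rK)^ms$ leaves. For each $e\in E$, it labels $\varphi(e)$ wrongly with probability at most $2\eta$.

Let the *height* of an $r$-adic box $Q$ be $1+\log_r|Q|$. The root has height $h=mK+1$, and passing to a child lowers the height by one. If $Q$ is a node of $\hat T$, let $\ell_Q$ be the number of leaves of the subtree of $\hat T$ at $Q$. Put $\beta=1/(1-(m+2)\gamma)$.

**Claim 7.** *Let $Q$ be an $r$-adic box of height $j$. Let $X$ be an event with $\Pr[X]\ge4\eta\gamma^{-j}$ on which $Q$ is a node of $\hat T$. Then there is an $r$-adic tree with root $Q$ and at most $\beta^j\,\mathbb E[\ell_Q\mid X]$ leaves that labels $\varphi(e)$ correctly for every $e\in E$ with $\varphi(e)\in Q$.*

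*Proof.* We use induction on $j$. For an action $a$, let $X_a\subseteq X$ be the event that $X$ holds and $\hat T$ takes action $a$ at $Q$. Call $a$ *popular* if $\Pr[X_a\mid X]\ge\gamma$. Given $X$, the popular actions have total probability at least $1-(m+2)\gamma$. So some popular action $a$ satisfies
$$\mathbb E[\ell_Q\mid X_a]\le\beta\,\mathbb E[\ell_Q\mid X],$$
and by popularity $\Pr[X_a]\ge4\eta\gamma^{-(j-1)}$.

Suppose that $a$ is a label, as it must be when $j=1$. Then $\hat T$ gives this label to all of $Q$ with probability at least $4\eta>2\eta$. So every $e\in E$ with $\varphi(e)\in Q$ has label $a$, and a single leaf suffices.

Suppose now that $a$ is a feature, and let $Q_1,\dots,Q_r$ be the corresponding children of $Q$. On the event $X_a$, they are all nodes of $\hat T$. We apply the induction hypothesis to each $Q_i$ with this event and attach the resulting trees to $Q$. The number of leaves is at most
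$$\beta^{j-1}\sum_{i=1}^r\mathbb E[\ell_{Q_i}\mid X_a]=\beta^{j-1}\,\mathbb E[\ell_Q\mid X_a]\le\beta^j\,\mathbb E[\ell_Q\mid X].\qquad ☐$$

Since $4\eta\gamma^{-h}=1$, the claim applies to the root and the whole probability space. In the resulting tree, replace each $r$-way split by $r-1$ tests. The maps $\varphi_f$ are non-decreasing, so each condition $\varphi_f(e(f))\le i$ is equivalent on $E$ to a test on $f$. We obtain a DT for $E$, and therefore
$$\mathsf{opt}(E)\le\beta^h(2rK)^ms .$$

It remains to take logarithms. As $(m+2)\gamma\le1/2$, we have $\log\beta\le2(m+2)\gamma$, so $h\log\beta=O(\gamma m^2K)$. As $h/K\le m+1$, we have
$$\log r\le1+\frac{\log (4ms)}K+(m+1)\log\frac1\gamma=\frac{\log s}K+O\Big(m\log\frac1\gamma\Big).$$
These estimates give the stated bound. ☐

### 3.2 From Merging to Certificates

*Proof of Theorem 3.* For (1), let $R=m\sqrt{\log(2m)\log S}$ and $s=\mathsf{opt}_S(E)$, so that $1\le s\le S$. We must show that $\log(S/s)=O(R)$. We may assume that $m^2\log(2m)\le\log S$, since otherwise $R\ge\log S$. It follows that $m^2\log(2m)\le R$. Choose
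$$\gamma=\frac1{2(m+2)},\qquad K=\Big\lceil\sqrt{\log S/\log(2m)}\,\Big\rceil,\qquad\eta=\gamma^{mK+1}/4 .$$
Then $\log(1/\eta)=O(mK\log(2m))=O(R)$. Let $q$ be as in Lemma 2.

If $q>S$, then $S/s\le(32/\eta)\log(mS/\eta)=2^{O(R)}$. If $q\le S$, then $\mathsf{opt}_q(E)\le s$, so $E$ has an $(s,\eta)$-forest by Lemma 2. Theorem 4 then gives
$$\log(S/s)\le\frac mK\log S+O\big(mK+m^2\log(2m)\big)=O(R).$$

For (2), let $s=\mathsf{opt}_{S^{1+\varepsilon}}(E)$ and choose
$$\gamma=\frac1{\log S},\qquad K=\Big\lfloor\frac{\varepsilon\log S}{4m\log\log S}\Big\rfloor,\qquad\eta=\gamma^{mK+1}/4 .$$
For large $S$, these values are admissible in Theorem 4, and $1/\eta\le S^{\varepsilon/2}$. The number $q$ of Lemma 2 is then at most $S^{1+\varepsilon}$, so $E$ has an $(s,\eta)$-forest. Since $\gamma K\le1$, Theorem 4 gives $\log(S/s)=O((m^2/\varepsilon)\log\log S)$. ☐

## 4 Limits of Small Certificates

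The loss in Theorem 3(1) balances two costs. Rewriting the trees with $O(K)$ levels costs a factor $s^{O(1/K)}$, and voting on these levels needs an error of $2^{-O(K)}$. One might expect a better merging procedure to avoid this trade-off. The following theorem shows that the loss is real, already with two features.

**Theorem 8.** *There are CIs $E$ with two features and arbitrarily large $S=\mathsf{opt}(E)$ such that, for every $q$,*
$$\mathsf{opt}_q(E)\le(S+4q)\cdot2^{-\frac12\sqrt{\log S}}.$$

The same construction shows that the exponent in Theorem 4 has the right dependence on the error. Let $\alpha_m(\eta)$ be the infimum of all $\alpha$ such that every CI $E$ with $m$ features and an $(s,\eta)$-forest satisfies $\mathsf{opt}(E)=O(s^\alpha)$. The hidden constant may depend on $m$, $\eta$, and $\alpha$.

**Theorem 9.** *For every fixed $m\ge2$, we have $\alpha_m(\eta)=1+\Theta(1/\log(1/\eta))$ as $\eta\to0$.*

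We now turn to CIs with any number of features and bounded maximum difference. Here pairs of examples already certify a fixed power of the optimum, whatever the domain size.

**Theorem 10.** *Let $E$ be a CI with $S=\mathsf{opt}(E)\ge2$ and $\delta_{\max}(E)\le\delta$. Then $\mathsf{opt}_{2j}(E)>j$ for every positive integer $j\le\lceil S^{1/\delta}/(6\delta^2)\rceil$.*

*Proof.* For each pair $(e^+,e^-)\in E^+\times E^-$, consider the set of tests that separate it. Let $\nu$ be the largest number of pairs for which these sets are pairwise disjoint. Any $j\le\nu$ of those pairs consist of at most $2j$ examples and require $j$ distinct tests, hence $j+1$ leaves. So it suffices to show that $S\le(6\delta^2\nu)^\delta$.

We use the following theorem [Kaiser, 1997; Alon, 1998]. Suppose that each member of a finite family is a union of at most $\delta$ closed intervals of the line, and that no $\nu+1$ members are pairwise disjoint. Then some set of at most $2\delta^2\nu$ points meets every member.

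Place the tests that separate some pair on consecutive integers, ordered first by feature and then by threshold. The tests separating a given pair form at most $\delta$ intervals. Applying the theorem and rounding its points down, we get a set $C$ of at most $2\delta^2\nu$ tests that separates all pairs.

Call the list of outcomes of the tests in $C$ the *signature* of an example, and fix $e_0\in E^-$. For $e\in E^+$ and a feature $f$, the tests of $C$ on $f$ that separate $e$ from $e_0$ are determined by the one among them that is farthest from $e_0(f)$. Such tests exist for at most $\delta$ features. So the positive examples have at most $(|C|+1)^\delta$ signatures, and by symmetry so do the negative ones.

Examples with equal signatures have equal labels. Splitting by tests of $C$ until one signature remains therefore gives a DT for $E$ with one leaf per signature. Hence $S\le2(2\delta^2\nu+1)^\delta\le(6\delta^2\nu)^\delta$. ☐

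Our last theorem shows that far larger sets of examples improve this exponent by at most a constant factor.

**Theorem 11.** *Fix a positive multiple $\delta$ of 6. There are binary CIs $E$ with $\delta_{\max}(E)\le\delta$ and arbitrarily large $S=\mathsf{opt}(E)$ such that $\mathsf{opt}_q(E)=O(S^{12/\delta})$ for $q=2^{S^{1/(3\delta)}}$.*

We prove Theorems 8 and 9 in Section 5 and Theorem 11 in Section 6.

## 5 Proof of Theorems 8 and 9

Each of the two features will store a list that ends with the label of the example. Together, the two lists have $K$ entries before their ends, and every entry that a tree reads multiplies its size by about $2^b$. A tree that never errs must read $K+1$ entries. Time stamps on the entries will let a random tree save one of these reads, with error $2^{-K}$.

For integers $K,b\ge1$, we define the CI $E_{K,b}$ with features $x$ and $y$. A *block* consists of $b$ *padding* bits followed by a *tag* from $\{1,\dots,K,+,-\}$, written with $\lceil\log(K+2)\rceil$ bits. A feature value is a number with
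$$n=(K+1)\big(b+\lceil\log(K+2)\rceil\big)$$
bits, which we read as $K+1$ blocks from the most significant bit on.

An example is given by a word $\pi\in\{x,y\}^K$, a label $\sigma$, and $K+2$ arbitrary paddings. For $f\in\{x,y\}$, let $t_1<\dots<t_a$ be the positions of $f$ in $\pi$. The first $a+1$ blocks of the value of $f$ have the tags $t_1,\dots,t_a,\sigma$ and the chosen paddings. All later bits are zero.

For instance, let $K=3$, $\pi=xyx$, and $\sigma=+$. Writing $*$ for a padding and $\mathbf 0$ for a block of zeros, we get
$$x=(*,1)\,(*,3)\,(*,+)\,\mathbf 0,\qquad y=(*,2)\,(*,+)\,\mathbf 0\,\mathbf 0 .$$

The feature values determine $\pi$, $\sigma$, and the paddings. So these examples form a CI with $2^{K+1+b(K+2)}$ elements.

**Lemma 12.** *$E_{K,b}$ has a $(2^{K+1+bK},2^{-K})$-forest.*

*Proof.* For $u\in\{x,y\}^K$, consider the following procedure. In step $t=1,\dots,K$, it reads the next unread block of the feature $u_t$.

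- If the tag is $t$, it goes on to step $t+1$.
- Otherwise, it stays with the feature $u_t$ until it has seen a tag $+$ or $-$, and outputs that tag.

If it completes all $K$ steps, it outputs $+$.

This procedure can be carried out by a DT $T_u$. Examples that agree on the first $i$ blocks of a feature are ordered by block $i+1$, so tests on that feature can sort them by this block. We create only those branches that some example follows.

Consider an example with word $\pi$ and label $\sigma$. If $u=\pi$, the procedure reads exactly $K$ blocks. Otherwise, let $t$ be the first position with $u_t\ne\pi_t$, and let $a$ be the number of occurrences of $u_t$ in $\pi$. The first $t-1$ steps find the expected tags, and step $t$ does not. So the procedure reads $a+1$ blocks of the feature $u_t$ in total and correctly outputs $\sigma$. It reads at most $K-a-1$ blocks of the other feature, because it never reaches the block with tag $t$. Thus it again reads at most $K$ blocks.

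For fixed $u$, $\pi$, and $\sigma$, the positions and tags of the blocks read are fixed. The leaf reached then depends only on at most $K$ paddings. So $T_u$ has at most $2^{K+1}\cdot2^{bK}$ leaves. For uniformly random $u$, each example is misclassified with probability at most $\Pr[u=\pi]=2^{-K}$. ☐

**Lemma 13.** $\mathsf{opt}(E_{K,b})\ge2^{b(K+1)}/(4n)^2$.

*Proof.* We apply Lemma 6 with radix 2 to the grid $[2^n]^2$. It then suffices to show that every 2-adic tree that classifies $E_{K,b}$ has at least $2^{b(K+1)}$ leaves. Each inner node of such a tree reads the most significant unread bit of $x$ or of $y$. We say that it *opens* a tag if it reads the first bit of that tag.

We follow a random path from the root. Padding bits are answered by fair coin flips. When a tag is opened for the $t$-th time, where $t\le K$, we fix its value to be $t$ and answer its bits accordingly. We stop at the node that opens the $(K+1)$-st tag.

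The path cannot reach a leaf before we stop. Suppose that it does, after opening $t\le K$ tags. Let $\pi_i$ be the feature of the $i$-th opened tag, and extend $\pi_1\dots\pi_t$ arbitrarily to a word $\pi$ of length $K$. In each feature, all bits read lie in the blocks with opened tags or in the padding of the next block. In the examples with word $\pi$, the opened tags have the values that we fixed, and all these paddings are arbitrary. This holds for both labels. So a positive and a negative example reach the leaf, a contradiction.

When we stop, the paddings in front of $K+1$ tags have been read, so at least $b(K+1)$ coins have been flipped. Each stopping node is therefore reached with probability at most $2^{-b(K+1)}$, and there are at least $2^{b(K+1)}$ stopping nodes. None of them is an ancestor of another, so the tree has at least as many leaves. ☐

*Proof of Theorem 8.* Let $K\ge32$, $E=E_{K,3K}$, and $S=\mathsf{opt}(E)$. By Lemma 12, $E$ has an $(s,2^{-K})$-forest with $s=2^{K+1+3K^2}$. Since $n\le8K^2$, Lemma 13 gives
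$$S\ge\frac{2^{3K^2+3K}}{2^{10}K^4}=s\cdot\frac{2^{2K}}{2^{11}K^4}\ge2^Ks .$$
By Observation 1,
$$\mathsf{opt}_q(E)\le s+4q\,2^{-K}\le(S+4q)\,2^{-K}.$$
Finally, $\log S\le\log|E|=3K^2+7K+1\le4K^2$, so $K\ge\frac12\sqrt{\log S}$. ☐

*Proof of Theorem 9.* For the upper bound, put $\gamma=1/(2(m+2))$ and let $K$ be the largest integer with $\gamma^{mK+1}/4\ge\eta$. For small $\eta$, we have $K\ge1$ and $K=\Theta(\log(1/\eta))$. An $(s,\eta)$-forest is also an $(s,\gamma^{mK+1}/4)$-forest, so Theorem 4 gives $\alpha_m(\eta)\le1+m/K$.

For the lower bound, fix $K=\lceil\log(1/\eta)\rceil$, add $m-2$ constant features to $E_{K,b}$, and let $b$ grow. By Lemma 12, there is an $(s,\eta)$-forest with $s=\Theta(2^{bK})$. By Lemma 13, every DT for this CI has $\Omega(s^{1+1/K}/\log^2s)$ leaves. Hence $\alpha_m(\eta)\ge1+1/K$. ☐

## 6 Proof of Theorem 11

Let $k=\delta/6$, and let $w$ be an integer with $2^w>2k$. Let $B$ be the complete binary tree with $2^w$ leaves. At each node of $B$ we place $2w$ binary features, $w$ of *sign* $+$ and $w$ of sign $-$. We identify an example with the set of features on which it has value 1.

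For each leaf $u$ of $B$, we define a DT $T_u$. It tests the features at $u$, then those at the parent of $u$, and so on up to the root. It outputs the sign of the first feature with value 1, or $-$ if there is none. Thus $T_u$ has $s=2w(w+1)+1$ leaves.

For $\sigma\in\{+,-\}$, let $E^\sigma$ consist of all examples $e$ with $|e|\le3k$ such that $T_u(e)=\sigma$ for all but at most $k$ leaves $u$. These two sets are disjoint because $2^w>2k$. So $E=E^+\uplus E^-$ is a binary CI with $\delta_{\max}(E)\le6k=\delta$.

The next lemma shows that a few ones and many zeros never determine the label.

**Lemma 14.** *Let $A$ and $Z$ be disjoint sets of features with $|A|<k$ and $|Z|<w$. For each sign $\sigma$, there is an $e\in E^\sigma$ with $A\subseteq e$ and $e\cap Z=\emptyset$.*

*Proof.* At each node $v$ of $B$, choose a feature $g_v\notin Z$ of sign $\sigma$. We form $e$ from $A$ by adding $g_v$ for the root $v$, and also for both children $v$ of each inner node at which $A$ has a feature of the other sign. Then $e\cap Z=\emptyset$ and $|e|\le3|A|+1\le3k$.

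Let $u$ be a leaf of $B$ at which $A$ has no feature; this excludes fewer than $k$ leaves. Let $v$ be the lowest node on the path from the root to $u$ at which $e$ has a feature. Suppose that $e$ has a feature of the other sign at $v$. This feature belongs to $A$, so $v\ne u$. But then $e$ has a feature at the child of $v$ towards $u$, contrary to the choice of $v$. Hence all features of $e$ at $v$ have sign $\sigma$, and $T_u(e)=\sigma$. ☐

*Proof of Theorem 11.* Take a smallest DT for $E$. All its thresholds are 0, and no feature occurs twice on a path. By Lemma 14, a node reached by fewer than $k$ right turns and fewer than $w$ left turns receives examples of both labels, so it is not a leaf. Pascal's recurrence now gives
$$S=\mathsf{opt}(E)\ge\binom{w+k}{k}\ge(w/k)^k .$$
In particular, $S$ grows with $w$, and $s=O(S^{2/k})=O(S^{12/\delta})$.

Each example of $E$ is misclassified by at most $k$ of the $2^w$ trees $T_u$. So any set of fewer than $2^w/k$ examples is classified by some $T_u$, that is,
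$$\mathsf{opt}_q(E)\le s\quad\text{for all }q<2^w/k .$$

It remains to check that $q=2^{S^{1/(3\delta)}}$ lies in this range. For large $w$ we have $2s<2^w/k$, so $\mathsf{opt}_{2s}(E)\le s$. By Theorem 10, this forces $S\le(6\delta^2s)^\delta=O(w^{2\delta})$. Hence $S^{1/(3\delta)}=O(w^{2/3})$, which is less than $w-\log k$ for large $w$. ☐

## 7 Conclusion

We have determined how well a small set of examples can certify the size of an optimal DT. With a fixed number $m\ge2$ of features, the hardest $S$ examples lose a factor of $2^{\Theta(\sqrt{\log S})}$ in the worst case, however large the domain is. With bounded maximum difference, they may certify only $S^{\Theta(1/\delta)}$ leaves, even on binary data. This complements the results of Eiben *et al.* [2023] on discarding features. There, the large domain makes the loss unbounded. When examples are discarded, polynomial losses come from the number of features.

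Several questions remain open. We do not know whether polynomially many examples certify a constant fraction of the optimum for fixed $m$, nor whether the dependence on $m$ in Theorem 3 is optimal. The exponents in Theorems 10 and 11 differ by a factor of 12. The corresponding questions for the depth of DTs are not treated here.

## References

[Alon, 1998] Noga Alon. Piercing $d$-intervals. *Discrete & Computational Geometry*, 19(3):333–334, 1998.

[Avellaneda, 2020] Florent Avellaneda. Efficient inference of optimal decision trees. *Proc. AAAI 2020*, pages 3195–3202, 2020.

[Blumer *et al.*, 1989] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[Bousquet *et al.*, 2020] Olivier Bousquet, Steve Hanneke, Shay Moran, and Nikita Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *Proc. COLT 2020*, 2020.

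[Buresh-Oppenheim and Santhanam, 2006] Joshua Buresh-Oppenheim and Rahul Santhanam. Making hard problems harder. *Proc. CCC 2006*, 2006.

[Chatterjee and Goswami, 2021] Sabyasachi Chatterjee and Subhajit Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, 49(5), 2021. arXiv:1911.11562.

[Chattopadhyay *et al.*, 2023] Arkadev Chattopadhyay, Yogesh Dahiya, Nikhil S. Mande, Jaikumar Radhakrishnan, and Swagato Sanyal. Randomized versus deterministic decision tree size. *Proc. STOC 2023*, 2023.

[Diakonikolas *et al.*, 2018] Ilias Diakonikolas, Jerry Li, and Ludwig Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. *Proc. COLT 2018*, 2018. arXiv:1802.08513.

[Eiben *et al.*, 2023] Eduard Eiben, Sebastian Ordyniak, Giacomo Paesani, and Stefan Szeider. Learning small decision trees with large domain. *Proc. IJCAI 2023*, pages 3184–3192, 2023.

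[Göös *et al.*, 2024] Mika Göös, Ilan Newman, Artur Riazanov, and Dmitry Sokolov. Hardness condensation by restriction. *Proc. STOC 2024*, 2024.

[Hrubeš, 2024] Pavel Hrubeš. Hard submatrices for non-negative rank and communication complexity. *Proc. CCC 2024*, 2024.

[Hyafil and Rivest, 1976] Laurent Hyafil and Ronald L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.

[Jubran *et al.*, 2021] Ibrahim Jubran, Ernesto Sanches, Ilan Newman, and Dan Feldman. Coresets for decision trees of signals. *Proc. NeurIPS 2021*, 2021. arXiv:2110.03195.

[Kaiser, 1997] Tomáš Kaiser. Transversals of $d$-intervals. *Discrete & Computational Geometry*, 18(2):195–203, 1997.

[Kayal *et al.*, 2026] Chandrima Kayal, Rajat Mittal, Sai Soumya Nalli, Manaswi Paraashar, Karthikeya Polisetty, Jayalal Sarma, and Nitin Saurabh. Bounds for hardness condensation in the query model. arXiv:2602.00754, 2026.

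[Komusiewicz *et al.*, 2023] Christian Komusiewicz, Pascal Kunz, Frank Sommer, and Manuel Sorge. On computing optimal tree ensembles. *Proc. ICML 2023*, 2023. arXiv:2306.04423.

[Moran and Yehudayoff, 2016] Shay Moran and Amir Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[Ordyniak and Szeider, 2021] Sebastian Ordyniak and Stefan Szeider. Parameterized complexity of small decision tree learning. *Proc. AAAI 2021*, pages 6454–6462, 2021.

[Vidal and Schiffer, 2020] Thibaut Vidal and Maximilian Schiffer. Born-again tree ensembles. *Proc. ICML 2020*, 2020. Version with Toni Pacheco: arXiv:2003.11132.
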